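# From Random Phases to All Phases in Complex ℓ₁ Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— Suppose that ℓ₁ minimization recovers most complex linear combinations in which each atom appears independently with probability $p$ and carries a uniformly random phase. We prove that, in every dictionary, it then recovers *all* combinations on most supports of density $q<p/2$, provided that**

$$(1-2q)\,\frac{\sin(\pi q/p)}{\pi q/p}>1-p .$$

**The failure probability grows by a factor that depends only on $p$ and $q$. This curve is exact. For fixed $p<1$ and any $q$ beyond it, there are dictionaries in which random phases succeed and the worst phases fail, both with probability exponentially close to one. For small $p$, the critical density is asymptotic to $(\sqrt6/\pi)\,p^{3/2}$. We also treat certificates with a margin, noise, and vector-valued coefficients.**

***Index Terms*— Basis Pursuit, dual certificates, null space property, phase transitions, redundant dictionaries, sparse representations.**

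## I. Introduction

Let $\Phi$ be a $d\times N$ complex matrix whose columns $\varphi_\omega$, $\omega\in\Omega$, have unit norm and span $\mathbb C^d$. We call $\Phi$ a *dictionary* and its columns *atoms*. The *coherence* $\mu$ is the largest modulus of an inner product between distinct atoms. To find a short representation of a signal $f$, *Basis Pursuit* [1] solves

$$\min_{b\in\mathbb C^\Omega}\|b\|_1\qquad\text{subject to}\qquad \Phi b=f. \tag{P$_1$}$$

Fuchs [2] gave a condition for the success of this method in the real setting, and Tropp [3] extended it to the complex setting. The condition involves only the support and the phases of the coefficients. Tropp pointed out that the phases have a substantial effect, and he contrasted the condition for given phases with one that covers the worst phases. This article determines how large that effect can be when the support is random.

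The question matters because the standard average-case guarantees for a fixed dictionary assume a random support *and* random phases [4], [5], [6, Ch. 14]. The second assumption excludes any signal whose phases depend on one another or on the support.

Guarantees for all phases on most supports have been obtained for particular classes of matrices. Donoho [7] studied both kinds of recovery for real random projections, under the names *weak* and *sectional* neighborliness. Chrétien and Ho [8] work under a coherence hypothesis, and Chen et al. [9] treat randomly subsampled unitary matrices. In [10], thinning and the contraction principle are used to keep null vectors from concentrating on a random support. The closest general reduction is due to Candès, Li, Ma, and Wright [11, Thm. 2.3]. For robust principal component analysis, they pass from random real signs to one sign pattern, fixed in advance, by halving the density.

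Here the dictionary is arbitrary, the phases range over the whole circle, and they may be chosen after the support is revealed. Section III proves that recovery with random phases implies recovery with all phases at a smaller density. Section IV shows that this density cannot be increased. In particular, no constant-factor reduction holds for all complex dictionaries. Section V treats vector-valued coefficients.

## II. Two Notions of Recovery

*Definition 1:* A *pattern* is a vector $x\in\mathbb C^\Omega$ whose nonzero entries have modulus one. We write $\Lambda$ for its support. Let $0<\rho,\kappa\le1$.

1) A vector $h\in\mathbb C^d$ is a *certificate of level $\rho$* for $x$ if $v=\Phi^*h$ agrees with $x$ on $\Lambda$ and satisfies $|v_\omega|\le\rho$ off $\Lambda$. It is *strict* if these inequalities are all strict.

2) A set $S\subset\Omega$ is *$\kappa$-bad* if some nonzero $z\in\ker\Phi$ satisfies $\|z_S\|_1\ge\kappa\|z_{S^c}\|_1$.

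The pattern $\operatorname{sgn}b$ is obtained by dividing each nonzero entry of $b$ by its modulus. The following facts are known.

*Proposition 2:*

1) If $b$ solves (P₁), then $\operatorname{sgn}b$ has a certificate of level one. This is the subgradient optimality condition.

2) If $\operatorname{sgn}b$ has a strict certificate of level one and the atoms in its support are linearly independent, then $b$ is the unique solution of (P₁) with $f=\Phi b$. See [2], [3], [6, Thm. 4.26].

3) Every vector supported in $S$ is the unique solution of its problem (P₁) if and only if $S$ is not $1$-bad [6, Thm. 4.4].

A *random set of density $q$* contains each index independently with probability $q$. A *random pattern of density $p$* has independent, uniformly distributed phases on a random set of density $p$. Define

$$P(p,\rho)=\Pr\{\text{a random pattern of density $p$ has no certificate of level }\rho\},$$

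$$Q(q,\kappa)=\Pr\{\text{a random set of density $q$ is $\kappa$-bad}\}.$$

By Proposition 2, $P(p,1)$ is at most the probability that Basis Pursuit fails with random phases, whatever the moduli of the coefficients. The number $Q(q,1)$ is the probability that it fails for some vector on a random support. Supersets of bad sets are bad, so $Q$ is nondecreasing in $q$.

## III. From Random Phases to All Phases

For $0<q<p<1$, put

$$s=\frac{\sin(\pi q/p)}{\pi q/p}\qquad\text{and}\qquad \Delta=\bigl(\kappa-(1+\kappa)q\bigr)\,s-\rho\,(1-p). \tag{1}$$

*Theorem 3:* If $\Delta>0$, then every dictionary satisfies

$$Q(q,\kappa)\le\min\Bigl\{\frac2\Delta,\;1+\frac{4\mu}{\Delta^2}\Bigr\}\,P(p,\rho).$$

The difficulty is that the phases that cause failure on a bad support may have arbitrarily small measure. We avoid it by comparing the random pattern with a model that sees only the moduli of a null vector.

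Given a random pattern $x$ of density $p$, define random functions on $\mathbb C$ by

$$A_\omega(u)=\begin{cases}\operatorname{Re}(\bar x_\omega u)&\text{when }\omega\in\Lambda,\\ -\rho|u|&\text{when }\omega\notin\Lambda.\end{cases}$$

Independently of $x$, let $U_\omega$ be independent and uniform on $[0,1]$, and set

$$X_\omega=\begin{cases}\cos(\pi U_\omega/p)&\text{when }U_\omega\le p,\\ -\rho&\text{when }U_\omega>p.\end{cases}$$

For each fixed $u$, the variables $A_\omega(u)$ and $X_\omega|u|$ have the same distribution.

*Lemma 4:* Let $Z\subset\mathbb C^\Omega$ be compact, and let $g:Z\to\mathbb R$ be continuous. Then

$$\Pr\Bigl\{\exists z\in Z:\sum_\omega X_\omega|z_\omega|>g(z)\Bigr\}\le\Pr\Bigl\{\exists z\in Z:\sum_\omega A_\omega(z_\omega)>g(z)\Bigr\}.$$

We exchange one coordinate at a time, a device that McDiarmid used to compare percolation models [12]. The general idea of obtaining all phases on a subset from typical phases on a larger set appears in Pajor's work on $\ell_1$ subspaces [13].

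*Proof:* It is enough to show that replacing the term $X_\omega|z_\omega|$ by $A_\omega(z_\omega)$ for one index $\omega$ cannot decrease the probability, whichever form the other terms have. Condition on the other terms and absorb them into $g$.

For each $z$, the event $\{X_\omega|z_\omega|>g(z)\}$ has the form $\{X_\omega>c_z\}$ with $c_z\in[-\infty,\infty]$. The union of these events is $\{X_\omega>\inf_z c_z\}$, and its probability is the supremum of their probabilities. Hence

$$\begin{aligned}\Pr\{\exists z:X_\omega|z_\omega|>g(z)\}&=\sup_z\Pr\{X_\omega|z_\omega|>g(z)\}\\&=\sup_z\Pr\{A_\omega(z_\omega)>g(z)\}\\&\le\Pr\{\exists z:A_\omega(z_\omega)>g(z)\}.\qquad\blacksquare\end{aligned}$$

*Proof of Theorem 3:* If $h$ is a certificate of level $\rho$ for $x$, then every $z\in\mathbb C^\Omega$ satisfies

$$\sum_\omega A_\omega(z_\omega)\le\operatorname{Re}\langle z,\Phi^*h\rangle\le\|h\|_2\,\|\Phi z\|_2. \tag{2}$$

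Take $Z=\{z\in\ker\Phi:\|z\|_1=1\}$ and $g=0$. Lemma 4 and (2) give

$$\Pr\Bigl\{\exists z\in Z:\sum_\omega X_\omega|z_\omega|>0\Bigr\}\le P(p,\rho). \tag{3}$$

Let $S=\{\omega:U_\omega\le q\}$, which is a random set of density $q$. Conditionally on $S$, the variables $X_\omega$ remain independent. For $\omega\in S$, the conditional mean of $X_\omega$ is

$$\frac1q\int_0^q\cos(\pi u/p)\,du=s.$$

The unconditional mean is $-\rho(1-p)$. For $\omega\notin S$, the conditional mean is therefore $-t$, where

$$t=\frac{\rho(1-p)+qs}{1-q}.$$

Suppose that $S$ is $\kappa$-bad. Choose a witness $z\in Z$ that depends only on $S$, so that $\|z_S\|_1\ge\kappa/(1+\kappa)$. Put $Y=\sum_\omega X_\omega|z_\omega|$. Then

$$\mathbb E[Y\mid S]=(s+t)\|z_S\|_1-t\ \ge\ \frac{\kappa s-t}{1+\kappa}=\frac{\Delta}{(1+\kappa)(1-q)}\ \ge\ \frac\Delta2. \tag{4}$$

Since $Y\le1$, it follows that $\Pr\{Y>0\mid S\}\ge\Delta/2$. The left side of (3) is thus at least $Q(q,\kappa)\,\Delta/2$, which proves the first bound.

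For the second bound, take the inner product of $\Phi z=0$ with $\varphi_\omega$ to see that $|z_\omega|\le\mu$. Consequently $\operatorname{Var}(Y\mid S)\le\sum_\omega|z_\omega|^2\le\mu$. Cantelli's inequality and (4) give $\Pr\{Y>0\mid S\}\ge(1+4\mu/\Delta^2)^{-1}$, and we apply (3) again. ∎

The main case is $\rho=\kappa=1$. As $q$ increases from $0$ to $p/2$, the product $(1-2q)s$ decreases strictly from $1$ to $(2/\pi)(1-p)$. There is therefore a unique $q_\star(p)\in(0,p/2)$ such that

$$(1-2q_\star)\,\frac{\sin(\pi q_\star/p)}{\pi q_\star/p}=1-p. \tag{5}$$

Expanding the sine shows that $q_\star(p)\sim(\sqrt6/\pi)\,p^{3/2}$ as $p\to0$. Some approximate values follow.

| $p$ | 0.01 | 0.1 | 0.5 | 0.9 |
|---|---|---|---|---|
| $q_\star(p)$ | 0.00072 | 0.020 | 0.184 | 0.425 |

*Corollary 5:* Fix $0<p<1$ and $0<q<q_\star(p)$. Suppose that, along a sequence of dictionaries, Basis Pursuit recovers random patterns of density $p$ with probability tending to one. Then, with probability tending to one, it recovers every vector supported in a random set $S$ of density $q$. On the same event, for every $b\in\mathbb C^\Omega$, each solution $\hat b$ of (P₁) with $f=\Phi b$ satisfies

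$$\|\hat b-b\|_1\le C(p,q)\,\|b_{S^c}\|_1.$$

*Proof:* With $\rho=1$, we have $\Delta>0$ for some $\kappa<1$ that depends only on $p$ and $q$. Theorem 3 shows that $Q(q,\kappa)\to0$. When $S$ is not $\kappa$-bad, the error bound holds with $C=2(1+\kappa)/(1-\kappa)$ by [6, Thm. 4.14]. ∎

Thus the conclusion includes stability, although the hypothesis asks only for exact recovery. There is also a version for supports of fixed size.

*Corollary 6:* Suppose that Basis Pursuit fails with probability at most $\varepsilon$ for random phases on a uniformly random support of size $m$. If $1\le k\le m^{3/2}/(12\sqrt N)$, then the fraction of supports of size $k$ on which it fails for some vector is at most $24\,(N/m)(\varepsilon+e^{-m/6})$.

*Proof:* Let $p=m/(2N)$, $q=p^{3/2}/4$, and $\rho=\kappa=1$. Then $s\ge1-\pi^2p/96$ and $2q\le p/2$, so $\Delta\ge p/3$.

A certificate of level one remains a certificate when entries of the pattern are set to zero. By Chernoff's bound, a random pattern of density $p$ has more than $m$ nonzero entries with probability at most $e^{-m/6}$. Hence $P(p,1)\le\varepsilon+e^{-m/6}$.

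Since $k/N\le q$, a random set of density $q$ has at least $k$ elements with probability at least $1/2$. The fraction in question is therefore at most $2Q(q,1)\le12P(p,1)/p$. ∎

A bound on the norm of the certificates gives robustness to noise.

*Corollary 7:* Assume that $\Delta>0$. Suppose that a random pattern of density $p$ has a certificate of level $\rho$ with $\|h\|_2\le H$, except with probability $\varepsilon$. Then, except with probability $2\varepsilon/\Delta$, a random set $S$ of density $q$ satisfies

$$\|z_S\|_1\le\kappa\|z_{S^c}\|_1+(2H/s)\,\|\Phi z\|_2\qquad\text{for all }z\in\mathbb C^\Omega.$$

*Proof:* Apply Lemma 4 and (2) on the whole $\ell_1$ unit sphere, with $g(z)=H\|\Phi z\|_2$. If $z$ lies on this sphere and violates the conclusion, then $(1+\kappa)\|z_S\|_1\ge\kappa+2g(z)/s$. The calculation (4) now gives $\mathbb E[Y-g(z)\mid S]\ge\Delta/2$. Since $Y-g(z)\le1$, the argument ends as before. ∎

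For $\kappa<1$, this is the robust null space property relative to $S$ [6, Sec. 4.3].

## IV. The Curve Is Exact

*Theorem 8:* Fix $0<p<1$, $0<q<p/2$, and $0<\rho,\kappa\le1$ with $\Delta<0$. Fix $\mu_0\in(0,1)$. There exist $c>0$ and real dictionaries with $N$ arbitrarily large, coherence at most $\mu_0$, and spectral norm bounded independently of $N$, for which each of the following events has probability at least $1-e^{-cN}$.

1) A random complex pattern of density $p$ has a strict certificate of level $\rho$, and the atoms in its support are linearly independent.

2) A random set $S$ of density $q$ admits $z\in\ker\Phi$ with $\|z_S\|_1>\kappa\|z_{S^c}\|_1$.

The idea is easiest to see when $\rho=\kappa=1$. Take a block of $J$ orthonormal atoms. For each subset of about $qJ$ of them, add a large *bundle* of atoms whose mean is proportional to the mean of the subset.

With random phases, no such subset has an average much larger than $s$ in modulus, and a certificate can give a bundle any mean of modulus up to about $1-p$. With the worst phases, one subset has average near one, while the mean over its bundle cannot exceed about $1-2q$ in that direction. Equation (5) balances these two ratios.

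To obtain exponentially small probabilities, we use many blocks and add *reservoirs* of atoms that repair the rare atypical blocks and bundles.

*Lemma 9:* Put $c_0=\rho(1-p)/48$. There is an integer $C=C(p,\rho)$ such that, for every $L\ge4$, some real $L\times CL$ matrix $R$ has the following properties.

1) $\|R\|\le1$, and $\|R^Ty\|_1\le\sqrt L\,\|y\|_2$ for every $y$.

2) Let $x\in\mathbb C^{CL}$ be a random pattern of density $p$. With probability at least $1-5e^{-L/2}$, every vector in $\mathbb C^L$ of norm at most $c_0\sqrt L$ equals $Rw$ for some $w$ that agrees with $x$ on $\Lambda$ and has $|w_j|<\rho$ elsewhere.

*Proof:* Choose $C$ with $\sqrt C\ge32/(\rho(1-p))$. Let $G$ be a standard Gaussian $L\times CL$ matrix, independent of $x$, and put $\nu=|\Lambda^c|$. By the Chernoff bound and the standard Gaussian norm bounds, except with probability $4e^{-L/2}$,

$$\nu\ge\tfrac12(1-p)CL\ge50L,\qquad\|G\|\le3\sqrt{CL},\qquad\|Gx\|_2\le2\sqrt C\,L.$$

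Gordon's inequality [14] states that the minimum of $\|G_{\Lambda^c}^Ty\|_1$ over real unit vectors $y$ has mean at least $\sqrt{2/\pi}\,\nu-\sqrt{\nu L}$. This minimum is a $\sqrt\nu$-Lipschitz function of $G$. Except with further probability $e^{-L/2}$, it is therefore at least $\sqrt{2/\pi}\,\nu-2\sqrt{\nu L}\ge\nu/2$.

By duality, $G_{\Lambda^c}$ then maps the cube $[-1,1]^\nu$ onto a set containing the Euclidean ball of radius $\nu/2$. Using entries whose real and imaginary parts are bounded by $\rho/2$, we reach every complex vector of norm at most $\rho(1-p)CL/8$. The norm of $Gx$ is at most half of this radius. Hence $Gw$ reaches every vector of norm at most $\rho(1-p)CL/16$.

By Fubini's theorem, we may fix a matrix $G$ for which all of these statements hold with probability at least $1-5e^{-L/2}>0$ over $x$. Set $R=G/(3C\sqrt L)$. This gives the second property. It also gives $\|R\|\le C^{-1/2}$, from which the first follows by the Cauchy–Schwarz inequality. ∎

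*Proof of Theorem 8:* Since $\Delta<0$, we may choose $a$ slightly larger than $s/(\rho(1-p))$ so that

$$2\theta\stackrel{\rm def}{=}1-a\bigl(\kappa-(1+\kappa)q\bigr)>0.$$

Choose $\eta>0$ such that

$$(s+\eta)/a+\eta<\rho\,(1-p-\eta), \tag{6}$$

and put $\delta=\theta\sqrt q/3$. The remaining parameters are chosen in this order: a large integer $J$, a small $\delta'>0$, and a large integer $n$. They then stay fixed while an integer $M$ tends to infinity.

*Step 1: The dictionary.* Divide $L=MJ$ indices into $M$ blocks of size $J$. Put $k=\lceil qJ\rceil$. Let $\mathcal E$ be the family of $k$-element sets that lie within a single block, and write $L'=|\mathcal E|=M\binom Jk$. Lemma 9 supplies matrices $R$ and $R'$ with $L$ and $L'$ rows, respectively.

Begin with an orthonormal family that consists of $L$ block atoms $\varphi_i$, together with $CL$ reservoir atoms $\chi_j$ and $CL'$ reservoir atoms $\chi'_j$. For $E\in\mathcal E$, define $u_E$ by

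$$a\,u_E=\frac1k\sum_{i\in E}\Bigl(\varphi_i+\delta\sum_jR_{ij}\chi_j\Bigr)+\delta'\sum_jR'_{Ej}\chi'_j. \tag{7}$$

We have $a^2\|u_E\|_2^2\le(1+\delta^2)/k+\delta'^2$. Thus $\|u_E\|_2\le\mu_0$ when $J$ is large and $\delta'$ is small.

For each $E$, adjoin a new orthogonal space of dimension $n-1$. In it, let $\zeta_{E,1},\dots,\zeta_{E,n}$ be the unit vertices of a regular simplex centered at zero. The bundle of $E$ consists of the unit vectors

$$\psi_{E,l}=u_E+\sqrt{1-\|u_E\|_2^2}\;\zeta_{E,l},\qquad l=1,\dots,n,$$

whose mean is $u_E$. This completes the dictionary.

The number $N$ of atoms is a fixed multiple of $M$. The coherence is at most $\mu_0$ once $1/(n-1)\le\mu_0$. The spectral norm is bounded independently of $M$, because $\Phi$ is assembled from $R$, $R'$, and block-diagonal matrices with bounded blocks.

Substituting the mean of the bundle for $u_E$ in (7) gives a null vector $z^E$. Its entries are $1/k$ on $E$, the coefficients shown in (7) on the reservoirs, and $-a/n$ on the bundle of $E$. These $L'$ vectors are linearly independent, and the atoms span a space of dimension $N-L'$. So they form a basis of $\ker\Phi$.

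It follows that values $v_i,w_j,w'_j,v_{E,l}$ on the four kinds of atoms have the form $\Phi^*h$ if and only if, for every $E$,

$$\frac an\sum_lv_{E,l}=m_E+\delta'(R'w')_E,\qquad\text{where}\quad m_E=\frac1k\sum_{i\in E}\bigl(v_i+\delta(Rw)_i\bigr). \tag{8}$$

*Step 2: Random phases succeed.* Let $x$ be a random pattern of density $p$. Call a block *typical* if $|k^{-1}\sum_{i\in E}x_i|\le s+\eta$ for each of its $k$-element subsets $E$.

Put $\tau=\cos(\pi q/p)$, which is positive because $q<p/2$. For every unimodular number $y$,

$$\frac1k\sum_{i\in E}\operatorname{Re}(\bar yx_i)\le\tau+\frac1{qJ}\sum_{i\in\text{block}}\bigl(\operatorname{Re}(\bar yx_i)-\tau\bigr)_+.$$

Each term of the last sum has mean $q(s-\tau)$ and is $1$-Lipschitz in $y$. Apply the law of large numbers on a finite net of the circle. As $J\to\infty$, the right side converges to $s$ in probability, uniformly in $y$. We may therefore choose $J$ so that a block is atypical with probability at most $\frac12(c_0\delta)^2$.

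Call a bundle *typical* if at least $(1-p-\eta)n$ of its atoms lie outside $\Lambda$ and the sum of $x$ over the bundle has modulus at most $\eta n$. Choose $n$ so that a bundle is atypical with probability at most $\frac12(c_0\delta'/(1+a))^2$.

By Hoeffding's inequality and Lemma 9, the following statements hold outside an event whose probability is exponentially small in $M$.

- The fraction of atypical blocks is at most $(c_0\delta)^2$.
- The fraction of atypical bundles is at most $(c_0\delta'/(1+a))^2$.
- Both reservoirs have the second property in Lemma 9.

We now build the certificate. Set $v_i=x_i$ on all block atoms. Choose $w$ so that $\delta Rw$ equals $-x$ on atypical blocks and zero on typical blocks. The required value of $Rw$ has norm at most $c_0\sqrt L$, so Lemma 9 applies. With this choice, $|m_E|\le\min\{1,s+\eta\}$ for every $E$.

On a typical bundle, use the values of $x$ on $\Lambda$. Give the other atoms a common value, chosen so that the mean over the bundle is $m_E/a$. By (6), this value has modulus less than $\rho$. On an atypical bundle, use the values of $x$ throughout.

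Equation (8) now prescribes $R'w'$. The prescribed entry is zero for a typical bundle, and it has modulus at most $(1+a)/\delta'$ for an atypical one. The prescribed vector has norm at most $c_0\sqrt{L'}$, so Lemma 9 provides $w'$. We have obtained a strict certificate of level $\rho$.

To check independence, suppose that $\sum_Ey_Ez^E$ is supported in $\Lambda$. Then $R'^Ty$ vanishes off $\Lambda$. By the second property in Lemma 9, the columns of $R'$ outside $\Lambda$ span $\mathbb C^{L'}$. Hence $y=0$.

*Step 3: The worst phases fail.* Let $S$ be a random set of density $q$. In each block, select a set $E\in\mathcal E$ that maximizes $|E\cap S|$, breaking ties by a fixed rule. Let $z$ be the sum of the $M$ selected vectors $z^E$.

Write $B_E$ for the bundle of $E$. One block and its selected bundle contribute to $\|z_S\|_1-\kappa\|z_{S^c}\|_1$ the amount

$$\frac{|E\cap S|-\kappa|E\setminus S|}{k}+a\,\frac{|B_E\cap S|-\kappa|B_E\setminus S|}{n}.$$

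These $M$ contributions are independent and have modulus at most $1+a$. The mean of the first term tends to one as $J\to\infty$. The selection of $E$ does not depend on the bundles, so the second term has mean $-a(\kappa-(1+\kappa)q)$. For large $J$, each contribution thus has mean at least $3\theta/2$. By Hoeffding's inequality, their sum is at least $\theta M$, except with exponentially small probability.

It remains to bound the $\ell_1$ norm of $z$ on the reservoirs. By the first property in Lemma 9, this norm is at most

$$\delta\sqrt L\sqrt{M/k}+\delta'\sqrt{L'}\sqrt M\ \le\ \frac{\theta M}3+\delta'M\binom Jk^{1/2}.$$

The right side is at most $2\theta M/3$ when $\delta'$ is small. Therefore $\|z_S\|_1-\kappa\|z_{S^c}\|_1\ge\theta M/3>0$. ∎

Take $\rho=\kappa=1$, and recall that $Q$ is nondecreasing in $q$. Theorem 8 and Proposition 2 show that Corollary 5 is false for every $q>q_\star(p)$. Since $q_\star(p)/p\to0$, no universal constant relates the two densities.

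A margin in the certificate does restore a constant factor, and the two theorems locate the margin that is needed.

*Corollary 10:* Fix $0<p<1$. If $\rho<2/\pi$, then every dictionary satisfies

$$Q(p/2,1)\le\frac{2\,P(p,\rho)}{(1-p)(2/\pi-\rho)}.$$

If $2/\pi<\rho\le1$, there is a sequence of dictionaries with $P(p,\rho)\to0$ and $Q(p/2,1)\to1$.

*Proof:* At $q=p/2$ and $\kappa=1$, we have $\Delta=(1-p)(2/\pi-\rho)$. The first claim is Theorem 3. For the second, apply Theorem 8 with $q$ slightly below $p/2$. ∎

## V. Vector-Valued Coefficients

In multichannel and block-sparse recovery, each coefficient lies in $\mathbb R^r$, and one minimizes $\sum_\omega\|b_\omega\|_2$ subject to real-linear measurements. Average-case analyses take the directions of the coefficients to be random [15].

Read Definition 1 with Euclidean norms in place of moduli, and give random patterns uniformly distributed directions. Let $\xi_r:[0,1]\to[-1,1]$ be the decreasing rearrangement of one coordinate of a uniformly random unit vector in $\mathbb R^r$. In (1), replace $s$ by

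$$s_r=\frac pq\int_0^{q/p}\xi_r(u)\,du.$$

*Theorem 11:* Let $r\ge2$. If $\Delta>0$, then $Q(q,\kappa)\le2P(p,\rho)/\Delta$ for every real-linear measurement map on $(\mathbb R^r)^\Omega$. If $\Delta<0$ and $q<p/2$, the conclusions of Theorem 8 hold for real dictionaries that act on the $r$ channels separately. For $\rho=\kappa=1$ and fixed $r$, the critical density has order $p^{(r+1)/2}$ as $p\to0$.

*Proof:* In Section III, replace $\operatorname{Re}(\bar xu)$ by the Euclidean inner product and $\cos(\pi U/p)$ by $\xi_r(U/p)$. By rotation invariance, $A_\omega(u)$ and $X_\omega\|u\|_2$ have the same distribution. The conditional mean on $S$ is $s_r$, and the unconditional mean is still $-\rho(1-p)$. Lemma 4 and the first bound of Theorem 3 follow as before.

In Section IV, use $\tau=\xi_r(q/p)>0$ and a net of the unit sphere. Prove Lemma 9 one channel at a time, bounding each channel by $\rho/(2\sqrt r)$, so that its constants depend on $r$. In Step 3, multiply $z$ by a fixed unit vector of $\mathbb R^r$.

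Finally, a spherical cap of small angular radius $\alpha$ has measure of order $\alpha^{r-1}$. Hence $1-s_r$ has order $(q/p)^{2/(r-1)}$. The equation $(1-2q)s_r=1-p$ then gives the stated order. ∎

For real signs, that is, for $r=1$, we have $s_1=1$ whenever $q\le p/2$, and the argument of Section III loses only a constant factor in density. The power $3/2$ therefore separates complex coefficients from real ones.

*Remark 12:* When $\rho=1$, we have $\Delta\le p$. If $p$ tends to zero with $N$, the bound $2P/\Delta$ is useful only when the random-phase failure probability is small compared with $p$. We have not determined the optimal loss when $p\to0$ and the failure probability stays constant. Theorem 8 concerns fixed densities, and its dictionaries are built for the purpose. A particular dictionary may do much better than the universal curve.
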